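# ON STOCHASTIC APPROXIMATIONS THAT CANNOT RESET THE SYSTEM: ALMOST SURE CONVERGENCE AND THE EXACT MINIMAX EXPONENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Markovian system is to be tuned, while it runs, to a parameter at which a function of its steady-state averages vanishes. The dynamics are unknown, the state cannot be reset, and an unknown set of parameters makes the system unstable.

We first show that resets are unnecessary for convergence. Under a domination condition on the transition kernels, a model-free rule brings the system back to a reference state whenever a set of parameters of positive measure is positive recurrent. This leads to an a.s. convergence theorem for stochastic approximations driven by sample averages. It needs no Lyapunov function for the state process and no known stabilizing parameter, and it assumes slightly more than first moments, near the solution only.

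We then determine the price of not resetting. Suppose that the return time $\tau$ satisfies $\mathbf E_\theta e^{\Lambda(\tau)}\le B$ for a fraction $q$ of the parameters, where $\Lambda$ grows regularly between $\log t$ and $t^\alpha$, $\alpha<1$. On a class of root-finding problems that can be solved with resets at an exponential rate, the minimax error probability after $T$ transitions without resets is

$$(1-q)^{(1+o(1))\Lambda^\star(T)},$$

where $\Lambda^\star(T)$ is the number of applications of $\Lambda$ needed to reduce $T$ to a constant. Under polynomial moments of any fixed order, $\Lambda^\star$ is the iterated logarithm $\log^\star$. Under exponential moments the exponential rate survives.

## 1. INTRODUCTION

Many tuning problems for queueing networks and other discrete event systems come down to an equation

$$h(\theta)\equiv g(\theta,F(\theta))=0,\qquad \theta\in\Theta. \tag{1.1}$$

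Here $g$ is known, and $F(\theta)$ is the long-run average of an observable $f$ when the system is operated at $\theta$. A natural on-line method is the projected Robbins–Monro recursion [20]

$$\theta_{n+1}=\Pi_\Theta\{\theta_n+a_n\,g(\theta_n,Y_n)\}, \tag{1.2}$$

where $Y_n$ averages $f$ over a window during which $\theta_n$ is held fixed. Each window inherits the state left by the previous one.

Building on Dupuis and Simha [9], Bartusek and Makowski [3] proved a.s. convergence of (1.2) by the ODE method [16]. They assumed a large deviations bound that is uniform in the parameter and in the initial state, and gave conditions for it in the i.i.d. and finite Markov cases. They noted that such uniformity will generally fail on infinite state spaces, and proposed resetting the state before each window. They also asked for weaker conditions on $g$ and for random windows, and questioned the need for exponential moments.

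A simulation can be reset, but an operating network cannot. Moreover, an operator who does not know the model does not know which parameters are stable. Two questions therefore lie behind the program of [3]. Can convergence be guaranteed at all in this situation? If so, how much is lost by not resetting?

Existing results rest on information about stability. Expanding truncations [5] were adapted to Markov noise by Andrieu, Moulines and Priouret [1], who reinitialize the chain and impose a drift condition at every parameter. Andrieu, Tadić and Vihola [2] avoid reinitialization, but need one Lyapunov function that serves all parameters. In [17,22] a known stabilizing policy takes over when the queues are long. Closest to our setting, Comte, Jonckheere, Sanders and Senen-Cerda [8] allow unstable parameters and use no resets. Under a local Lyapunov condition, they prove convergence with high probability for iterates that come close enough to an optimum.

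Trying candidate controllers for increasingly long periods is an idea from deterministic adaptive control [18]. Kim and Lavaei [14] use it with a known decay envelope, at a cost exponential in the number of destabilizing candidates. An exponential lower bound for unknown linear systems is due to Chen and Hazan [6]. For finite models, approximate resets are constructed in [10], and a gap between on-line and simulator access is shown in [21].

In this paper we answer both questions. Theorem 1 shows how to replace a reset: draw a parameter at random, hold it for a time dictated by the likelihood ratio of the current excursion, and repeat. Theorem 2 uses this rule to supervise (1.2). The supervisor intervenes finitely often, and the ODE method becomes valid although stability is assumed only near the solution.

Theorem 3, the main result, gives the best possible worst-case error probability after $T$ transitions. With resets it is at most $Ce^{-cT}$ for the class considered. Without resets it is as follows.

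| Moment bounded for a fraction $q$ of the parameters | Minimax error probability |
|---|---|
| $\mathbf E_\theta e^{\gamma\tau}$, $\gamma>0$ | at most $Ce^{-cT}$ |
| $\mathbf E_\theta e^{\tau^\alpha}$, $0<\alpha<1$ | $(\log T)^{-\log(1-q)/\log\alpha+o(1)}$ |
| $\mathbf E_\theta \tau^r$, $r\ge1$ | $(1-q)^{(1+o(1))\log^\star T}$ |

In the last case, error probability $\delta$ requires a time that is a tower of exponentials, of height asymptotic to $\log\delta/\log(1-q)$. The lower bounds hold for every algorithm, and already for finite chains satisfying all the hypotheses of [3]. We know of no earlier bounds of this kind.

Sections 2 and 3 set up the model and the algorithms, and Section 4 states the results. Proofs occupy Sections 5–8. Sections 9 and 10 treat queueing networks and gradient methods, and Section 11 discusses scope. The Appendix shows that the hypotheses of Theorem 1 cannot be dropped.

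As for notation, $\|\cdot\|$ is the Euclidean norm, $\Pi_\Theta$ is the projection onto $\Theta$, and $\log^\star T$ counts the logarithms needed to bring $T$ below $1$. The positive constants $C,c$ may change from line to line.

## 2. THE BASIC OBJECTS

Let $\Theta\subset\mathbb R^p$ be compact and convex, and let $\nu$ be a probability measure with support $\Theta$. The state space $E$ is standard Borel and has a distinguished state $o$, such as the empty system. We are given jointly measurable transition kernels $K_\theta(x,dy)$ and Borel mappings $f:\Theta\times E\to\mathbb R^d$ and $g:\Theta\times\mathbb R^d\to\mathbb R^p$. Two conditions will be used.

**(P1)** The mapping $g$ is continuous. For each $x$, the mapping $\theta\mapsto f(\theta,x)$ is continuous and $\theta\mapsto K_\theta(x,\cdot)$ is continuous in total variation.

**(P2)** For a known Borel mapping $\rho$ with values in $[1,\infty)$ and a possibly unknown $\kappa\ge0$,

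$$K_\theta(x,dy)\le e^{\kappa}\rho(\theta,\theta',x,y)\,K_{\theta'}(x,dy),\qquad \theta,\theta'\in\Theta,\ x\in E. \tag{2.1}$$

Condition **(P2)** holds with $\rho\equiv1$ when $\theta$ controls the rates of finitely many types of events. It holds with $\kappa=0$ for any countable Markov decision process under strictly positive randomized policies. See Sections 9 and 10.

Under $\mathbf P_\theta$, let $\{\xi_t\}$ be the chain with kernel $K_\theta$ started at $o$, and let $\tau$ be its first return time to $o$. The path $\xi_1,\dots,\xi_\tau$, possibly infinite, is a *cycle*. Set

$$S=\sum_{t=1}^{\tau}\bigl(1,f(\theta,\xi_t)\bigr),\qquad W=\sum_{t=1}^{\tau}\bigl(1+\|f(\theta,\xi_t)\|\bigr), \tag{2.2}$$

with $S$ defined only when $\tau<\infty$. We call $\theta$ *stable* if $\mathbf E_\theta W<\infty$. The long-run average of $f$ then exists and equals

$$F(\theta)=\mathbf E_\theta\Bigl[\sum_{t=1}^\tau f(\theta,\xi_t)\Bigr]\Big/\mathbf E_\theta\tau .$$

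The mapping $h$ is defined by (1.1) at stable parameters only.

Fix a continuous, nondecreasing and unbounded $\varphi:[1,\infty)\to[1,\infty)$, which may grow as slowly as desired. Put

$$\psi(w)=w\varphi(w),\qquad \Theta_M=\{\theta\in\Theta:\mathbf E_\theta\psi(W)\le M\}.$$

Tails of $\tau$ will be measured by a weight $\Lambda$.

**(W)** The mapping $\Lambda:[1,\infty)\to[0,\infty)$ is continuous and strictly increasing. For some $\alpha\in(0,1)$ and $t_\star\ge1$, on $[t_\star,\infty)$ we have $\Lambda(t)\ge\log t$ and $\Lambda(t)/t^\alpha$ is nonincreasing.

In particular,

$$\Lambda(bt)\le b^\alpha\Lambda(t),\qquad b\ge1,\ t\ge t_\star. \tag{2.3}$$

Choose $v_0\ge\max(2,t_\star)$ such that $\Lambda(t)\le t^{(1+\alpha)/2}$ for $t\ge v_0$, and define

$$v_{i+1}=\Lambda^{-1}(v_i),\qquad \Lambda^\star(T)=\min\{i\ge 0:v_i\ge T\}. \tag{2.4}$$

Then $v_{i+1}\ge v_i^{2/(1+\alpha)}$, so $\Lambda^\star(T)=O(\log\log T)$. Up to a bounded additive term, $\Lambda^\star(T)$ equals $\log^\star T$ for $\Lambda(t)=r\log t$, and $\log\log T/\log(1/\alpha)$ for $\Lambda(t)=t^\alpha$.

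## 3. ALGORITHMS AND ASSUMPTIONS

An *on-line algorithm* starts from $X_0=o$. At time $t$ it chooses $u_t\in\Theta$ as a measurable function of $X_0,\dots,X_t$ and an independent random seed. The state $X_{t+1}$ is then drawn from $K_{u_t}(X_t,\cdot)$. We again write $\tau$ for the first return time to $o$. An *algorithm with resets* may in addition move the state to $o$ whenever it wishes.

**The recovery rule.** Measure time from the last visit to $o$. The rule is invoked at a stopping time $\sigma_1\ge1$, before the return to $o$. For $k=1,2,\dots$, it draws a fresh $\vartheta_k$ from $\nu$ and computes

$$Z_k=\prod_{t=0}^{\sigma_k-1}\rho(u_t,\vartheta_k,X_t,X_{t+1}),\qquad
\sigma_{k+1}=\min\{t\in\mathbb N:\ t>\sigma_k,\ \Lambda(t)\ge\log Z_k+k\sigma_k\}. \tag{3.1}$$

It applies $u_t=\vartheta_k$ for $\sigma_k\le t<\sigma_{k+1}$, and stops as soon as $o$ is reached. Times $\sigma_k$ that are never defined are set to $\infty$.

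**The supervised recursion.** The gains and the integer window sizes satisfy the following conditions, which are those of [3] without monotonicity.

**(A)** $a_n>0$, $a_n\to0$ and $\sum_na_n=\infty$.

**(L)** $\ell_n/\log n\to\infty$.

Choose positive integers $k_n\uparrow\infty$ with $k_n^4\log n\le\ell_n$ for large $n$, and set $\bar M_n=\varphi(k_n)^{1/2}$. Start from any $\theta_1$, with $M_1=\bar M_1$.

Stage $n$ begins in state $o$. The parameter is held at $\theta_n$, and successive cycles are grouped into blocks of $\ell_n$. A block is *tame* if the average of $\psi(W)$ over its cycles is at most $M_n$.

1. If a tame block is completed within $n^2\ell_n$ transitions, the stage ends with the first such block. The time average $Y_n$ of $f(\theta_n,\cdot)$ over that block is used in (1.2), and $M_{n+1}=M_n$.
2. Otherwise there is an *intervention*. The recovery rule with $\Lambda=\log$ is run until the state is $o$. Then $\theta_{n+1}$ is drawn afresh from $\nu$, and $M_{n+1}=\bar M_{n+1}$.

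Note that $M_n\le\bar M_n$. Updating at regeneration times is classical [7,12], and restarting with a relaxed threshold follows [1,5].

The limiting ODE is the projection of $\dot\theta=h(\theta)$ onto $\Theta$. By a *solution* we mean a Lipschitz curve of stable parameters such that, for almost every $t$,

$$\langle h(\theta(t))-\dot\theta(t),\,y-\theta(t)\rangle\le0,\qquad y\in\Theta. \tag{3.2}$$

Our only stability assumption is local.

**(H)** Some open ball $U\subset\Theta$, with center $\theta^\star$, is contained in $\Theta_B$ for some $B<\infty$. The point $\theta^\star$ is a locally asymptotically stable equilibrium of $\dot\theta=h(\theta)$.

Lemma 6 shows that $h$ is continuous on $U$. If solutions are not unique, asymptotic stability refers to all of them. The algorithm knows neither $U$ nor $B$.

**The minimax problem.** Take $\Theta=[1/4,3/4]$, $\nu$ uniform and $g(\theta,y)=y$. The class $\mathcal C(\Lambda,B,q)$ consists of the models on finite subsets of a fixed countably infinite set which satisfy **(P1)**, $|f|\le1$ and the following conditions.

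**(C1)** Every $K_\theta$ is irreducible and aperiodic, and $K_\theta(x,y)\le e^{4|\theta-\theta'|}K_{\theta'}(x,y)$.

**(C2)** The set $G=\{\theta:\mathbf E_\theta e^{\Lambda(\tau)}\le B\}$ has $\nu(G)\ge q$.

**(C3)** For some interior point $\theta^\star$ of $G$,

$$(\theta^\star-\theta)\,\mathbf E_\theta\Bigl[\sum_{t=1}^{\tau\wedge k}f(\theta,\xi_t)\Bigr]\ge\tfrac12(\theta-\theta^\star)^2,\qquad \theta\in\Theta,\ k\ge1 .$$

Thus even a truncated cycle points, on average, toward the root. The zero $\theta^\star$ of $h$ is unique and globally attracting, and Theorems 1 and 11 of [3] apply to every member of the class. Define

$$R(T)=\inf\ \sup_{\mathcal C(\Lambda,B,q)}\mathbf P\bigl[\,|\hat\theta_T-\theta^\star|>1/10\,\bigr]. \tag{3.3}$$

The infimum is over on-line algorithms that output an estimate $\hat\theta_T$ after $T$ transitions. They may know $f,\Lambda,B,q$ and $T$, but not the kernels or the set of reachable states. Define $R_{\rm reset}(T)$ likewise for algorithms with resets.

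## 4. THE MAIN RESULTS

**Theorem 1.** *Assume* **(P2)** *and* **(W)**, *and suppose that $\nu\{\theta:\mathbf E_\theta e^{\Lambda(\tau)}\le B\}\ge q$ for some $q\in(0,1)$. For every on-line algorithm that invokes the recovery rule,*

$$\mathbf P[\tau>\sigma_{k+1}]\le C(1-q)^k,\qquad k=1,2,\dots \tag{4.1}$$

*where $C$ depends only on $\kappa,B,q$. In particular, the rule with $\Lambda=\log$ terminates a.s. whenever $\nu\{\theta:\mathbf E_\theta\tau<\infty\}>0$.*

**Theorem 2.** *Assume* **(A)**, **(L)**, **(P1)–(P2)** *and* **(H)**. *For every $\theta_1$, the supervised recursion has the following properties a.s.*

*(i) Every stage ends, and there are finitely many interventions.*

*(ii) The set $\mathcal L$ of limit points of $\{\theta_n\}$ lies in $\Theta_M$ for some random $M<\infty$. Through each of its points passes a solution of (3.2), defined on $\mathbb R$, with values in $\mathcal L$.*

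*(iii) If $\theta^\star\in\mathcal L$, then $\theta_n\to\theta^\star$.*

*In particular, $\theta_n\to\theta^\star$ a.s. if $\theta^\star$ attracts every solution that remains in one of the sets $\Theta_M$.*

**Theorem 3.** *Let $0<q<1$ and $B>e^{\Lambda(2)}$.*

*(i) For every $\Lambda$, $R_{\rm reset}(T)\le Ce^{-cT}$ with absolute constants.*

*(ii) If $\Lambda(t)=\gamma t$ with $\gamma>0$, then $R(T)\le Ce^{-cT}$ with constants depending on $\gamma$ and $B$.*

*(iii) If $\Lambda$ satisfies* **(W)**, *then*

$$\lim_{T\to\infty}\frac{\log R(T)}{\Lambda^\star(T)}=\log(1-q). \tag{4.2}$$

The mechanism behind (4.2) is the following. After $t$ transitions under wrong parameters, the system is in a situation that a good parameter would produce with probability about $e^{-ct}$. The moment bound permits a return time of about $\Lambda^{-1}(ct)$ from there, and no more. Each new trial therefore costs one application of $\Lambda^{-1}$, and succeeds with probability $q$.

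Positive recurrence cannot be weakened to recurrence in Theorem 1, and **(P2)** cannot be omitted.

**Proposition 4.** *Let $\nu$ be uniform on $[1/4,3/4]$ and let $0<q<1$. For each on-line algorithm there are models of both kinds below, satisfying* **(P1)**, *for which $\mathbf P[\tau=\infty]>0$. In both, $o$ is reached a.s. from every state under each parameter in a set $\Gamma$ with $\nu(\Gamma)\ge q$.*

*(i) The model satisfies* **(P2)** *with $\rho\equiv1$.*

*(ii) The return time is the same finite constant under all $\mathbf P_\theta$, $\theta\in\Gamma$.*

## 5. A PROOF OF THEOREM 1

We compare an excursion under changing parameters with one during which the last parameter was used from the start.

**Lemma 5.** *Assume* **(P2)** *and let $\Lambda$ be increasing and unbounded. Fix $\vartheta\in\Theta$ and $y\in\mathbb R$. Suppose that a nonrandomized algorithm applies $\vartheta$ from a stopping time $\sigma$ until $\sigma'\wedge\tau$, where $\sigma'>\sigma$ is determined at time $\sigma$. If*

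$$\Lambda(\sigma')\ge\log Z+\kappa\sigma+y,\qquad Z=\prod_{t=0}^{\sigma-1}\rho(u_t,\vartheta,X_t,X_{t+1}),$$

*then $\mathbf P[\tau>\sigma']\le e^{-y}\,\mathbf E_\vartheta e^{\Lambda(\tau)}$.*

**Proof.** Regard $\sigma,\sigma'$ and $Z$ as functions of the state path. The events $A_{s,t}=\{\sigma=s,\ \sigma'=t,\ \tau>t\}$ are disjoint, and $A_{s,t}$ depends only on the first $t$ transitions. On $A_{s,t}$ the last $t-s$ of these use $K_\vartheta$. Applying (2.1) to the first $s$ gives

$$\mathbf P[A_{s,t}]\le\mathbf E_\vartheta[e^{\kappa s}Z;\,A_{s,t}]\le e^{-y}\,\mathbf E_\vartheta[e^{\Lambda(\tau)};\,A_{s,t}].$$

Now sum over $s$ and $t$. ■

**Proof of Theorem 1.** Let $G=\{\theta:\mathbf E_\theta e^{\Lambda(\tau)}\le B\}$ and $p_k=\mathbf P[\tau>\sigma_{k+1}]$. The event $\{\tau>\sigma_k\}$ is independent of $\vartheta_k$, so

$$\mathbf P[\tau>\sigma_{k+1},\ \vartheta_k\notin G]\le(1-q)p_{k-1}.$$

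Next condition on the whole seed, including all the draws. Since $\sigma_k\ge k$, Lemma 5 applies for $k\ge\kappa$ with $y=k(k-\kappa)$. Hence

$$p_k\le(1-q)p_{k-1}+Be^{-k(k-\kappa)},\qquad k\ge\max(1,\kappa).$$

Divide by $(1-q)^k$ and sum. Since $\sum_k(1-q)^{-k}e^{-k(k-\kappa)}$ converges, (4.1) follows.

For the last assertion, choose $B$ with $\nu\{\theta:\mathbf E_\theta\tau\le B\}>0$. If the rule is invoked and never terminates, then $\tau>\sigma_{k+1}$ for every $k$. This event has probability zero by (4.1). ■

## 6. A PROOF OF THEOREM 2

For an integer $k\ge1$, let $\chi_k$ equal $1$ on $[0,k]$, vanish on $[2k,\infty]$, and be linear in between. Put

$$S^k=S\chi_k(W),\qquad \psi^k=\min(\psi(W),k),$$

with $S^k=0$ on infinite cycles. Then $\|S^k\|\le2k$, and on finite cycles

$$\|S-S^k\|\le W\mathbf 1[W>k]\le\psi(W)/\varphi(k). \tag{6.1}$$

**Lemma 6.** *Under* **(P1)**, *the mappings $\theta\mapsto\mathbf E_\theta S^k$ and $\theta\mapsto\mathbf E_\theta\psi^k$ are continuous on $\Theta$. Each $\Theta_M$ is compact, and $F$ and $h$ are continuous on it.*

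**Proof.** The total variation distance between the laws of $(\xi_1,\dots,\xi_t)$ under $\mathbf P_\theta$ and $\mathbf P_{\theta'}$ is at most

$$\sum_{s<t}\mathbf E_\theta\|K_\theta(\xi_s,\cdot)-K_{\theta'}(\xi_s,\cdot)\|_{TV}.$$

This tends to zero as $\theta'\to\theta$, by bounded convergence. Since $W\ge\tau$, both $S^k$ and $\psi^k$ are bounded functions of $(\theta,\xi_1,\dots,\xi_{2k})$, continuous in $\theta$. The first claim follows.

Consequently $\Theta_M=\bigcap_k\{\theta:\mathbf E_\theta\psi^k\le M\}$ is closed. By (6.1), $\mathbf E_\theta S^k\to\mathbf E_\theta S$ uniformly on $\Theta_M$. As $\mathbf E_\theta\tau\ge1$, the mappings $F$ and $h$ are continuous there. ■

Under **(H)** we have $\nu(U)>0$ and $\mathbf E_\theta\tau\le B$ on $U$. Apply Theorem 1 conditionally on the past at the start of each excursion. It shows that all recoveries, and therefore all stages, end a.s.

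Given the past, we realize stage $n$ by an i.i.d. sequence of cycles with law $\mathbf P_{\theta_n}$. The system follows these cycles until the update or the intervention. At most $n^2$ blocks can be completed. Let $\Delta_n$ be the largest distance between a block average of $(S^k,\psi^k)$ and its mean under $\mathbf P_{\theta_n}$, over $k\le k_n$ and the first $n^2$ blocks of the sequence.

**Lemma 7.** *We have $\Delta_n\to0$ a.s.*

**Proof.** Each coordinate lies in $[-2k_n,2k_n]$. By Hoeffding's inequality [13], for large $n$ its block average deviates by more than $k_n^{-1/2}$ with probability at most

$$2\exp\bigl(-\ell_n/(8k_n^3)\bigr)\le2n^{-k_n/8}.$$

There are $(d+2)k_nn^2$ such averages. The resulting union bound is summable because $k_n\to\infty$, and the Borel–Cantelli lemma applies. ■

**Proof of Theorem 2.** At a stage without intervention, let $\hat S_n$ be the average of $S$ over the accepted block. Then $Y_n$ is the ratio of the last $d$ coordinates of $\hat S_n$ to the first, which is at least $1$. Tameness and (6.1) give

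$$\|\hat S_n-\mathbf E_{\theta_n}S^k\|\le M_n/\varphi(k)+\Delta_n,\qquad k\le k_n. \tag{6.2}$$

*Step 1: trapping near $\theta^\star$.* If $\theta_n\in U$, take $k=k_n$ in (6.1)–(6.2) to obtain

$$\|\hat S_n-\mathbf E_{\theta_n}S\|\le(\bar M_n+B)/\varphi(k_n)+\Delta_n .$$

The right side tends to zero. Also $\|\mathbf E_{\theta_n}S\|\le B$, and $g$ is uniformly continuous on compact sets. Hence $g(\theta_n,Y_n)-h(\theta_n)\to0$ along the stages without intervention at which $\theta_n\in U$.

We use Kurzweil's converse Lyapunov theorem [15]. It states that near an asymptotically stable equilibrium $\theta^\star$ of a continuous field $h$ there is a smooth $V$ with $V(\theta^\star)=0$, such that $V>0$ and $\langle\nabla V,h\rangle<0$ away from $\theta^\star$.

Restrict $V$ to a small closed ball in $U$ centered at $\theta^\star$. Let $U_c=\{V\le c\}$, where $c>0$ is less than the minimum of $V$ on the boundary of that ball. For large $n$, an update from $U_c$ is so small that it stays in the ball and the projection is inactive. If $V(\theta_n)\le c/2$, then $V(\theta_{n+1})\le c$ by uniform continuity. If $c/2\le V(\theta_n)\le c$, then

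$$V(\theta_{n+1})-V(\theta_n)=a_n\bigl(\langle\nabla V,h\rangle(\theta_n)+o(1)\bigr)<0 .$$

Thus, for each such $c$ and all large $n$, only an intervention can take the iterate out of $U_c$.

*Step 2: finitely many interventions.* Suppose $\theta_n\in U$ and $M_n\ge2B$. By Markov's inequality each block is tame with probability at least $1/2$, and its mean duration is at most $B\ell_n$. By Wald's identity, the mean time to complete a tame block is at most $2B\ell_n$. An intervention therefore has conditional probability at most $2B/n^2$. It follows that a.s. only finitely many interventions occur with $\theta_n\in U$ and $M_n\ge2B$.

Suppose there were infinitely many interventions. Then $M_n\to\infty$. The restart points form an i.i.d. sequence with law $\nu$, so infinitely many fall in a given $U_c$. After a sufficiently late such restart, Step 1 and the preceding paragraph keep the iterates in $U_c$ with no further intervention. This contradiction proves (i).

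Claim (iii) now follows from Step 1, because the neighborhoods $U_c$ shrink to $\theta^\star$.

*Step 3: the limit points are stable.* After the last intervention $M_n$ equals a constant $M$. Let $\theta_n\to\theta$ along a subsequence. For fixed $k$ and large $n$, tameness gives $\mathbf E_{\theta_n}\psi^k\le M+\Delta_n$. Lemmas 6 and 7 yield $\mathbf E_\theta\psi^k\le M$, whence $\theta\in\Theta_M$. By (6.1)–(6.2), along the subsequence,

$$\limsup\|\hat S_n-\mathbf E_\theta S\|\le2M/\varphi(k).$$

Letting $k\to\infty$, we find $g(\theta_n,Y_n)\to h(\theta)$ along it.

Let $\tilde h$ be a continuous extension to $\Theta$ of the restriction of $h$ to $\Theta_M$. By compactness, along the full sequence,

$$g(\theta_n,Y_n)-\tilde h(\theta_n)\to0. \tag{6.3}$$

*Step 4: the ODE.* This is the usual argument [16]. Put $t_n=\sum_{i<n}a_i$, and let $\bar\theta$ interpolate linearly between the values $\bar\theta(t_n)=\theta_n$. By (6.3), $\bar\theta$ is Lipschitz. After the last intervention, the defining property of the projection gives

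$$\langle g(\theta_n,Y_n)-\dot{\bar\theta}(t),\,y-\theta_{n+1}\rangle\le0,\qquad y\in\Theta,\ t_n<t<t_{n+1}. \tag{6.4}$$

For any $s_j\to\infty$, a subsequence of $\bar\theta(s_j+\cdot)$ converges locally uniformly on $\mathbb R$, with weak convergence of the derivatives. The limit takes values in $\mathcal L$. Integrate (6.4) over a bounded interval and pass to the limit, using (6.3). Since the interval is arbitrary, (3.2) holds almost everywhere for a countable dense set of $y$, hence for all $y$. Choosing $s_j$ so that $\bar\theta(s_j)$ tends to a given point of $\mathcal L$ proves (ii).

The final assertion follows from (ii) and (iii), since $\mathcal L$ is closed and nonempty. ■

## 7. A PROOF OF THEOREM 3: THE UPPER BOUNDS

The next lemma transfers any algorithm with resets to a single trajectory.

**Lemma 8.** *Assume the hypotheses of Theorem 1 with $\rho\equiv1$, and put $N=\Lambda^\star(T)$. Take an algorithm with resets that uses $m\le2^{N-1}$ transitions, and replace each reset by the recovery rule. The law of its output is unchanged, and it finishes by time $T$ except with probability at most*

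$$Cm(1-q)^{N-\Lambda^\star(m)}, \tag{7.1}$$

*where $C$ depends only on $\Lambda,\kappa,B,q$.*

**Proof.** Discard the observations made during recoveries. The first claim then follows from Theorem 1 and the Markov property.

Let $\underline v_i=\lfloor2^{-i}v_i\rfloor$. By the growth of $v_i$ and (2.3), there is $i_0\ge1$ such that for $i\ge i_0$,

$$\underline v_{i+1}\ge v_i>\underline v_i,\qquad \Lambda(\underline v_{i+1})\ge2^{-\alpha(i+2)}v_i\ge i\,\underline v_i .$$

Set $j=\max(i_0,\Lambda^\star(m))$. Every recovery starts with $\sigma_1\le m\le\underline v_{j+1}$. Induction in (3.1) gives $\sigma_k\le\underline v_{j+k}$ whenever $\sigma_k$ is defined.

Take $k=N-2-j$. If $k<1$, the bound (7.1) is trivial for a suitable $C$. Otherwise, by (4.1), all of the at most $m$ excursions have length at most $\underline v_{N-1}$, except with probability $Cm(1-q)^k$. Their total length is then at most $2^{N-1}\underline v_{N-1}\le v_{N-1}<T$. ■

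**Proof of (i).** Given a budget of $m$ transitions, use the $21$ points of the grid of mesh $1/40$ on $\Theta$. At each point, sample $f(\theta,\xi_1)$ a total of $\lfloor m/21\rfloor$ times, resetting after every transition.

By **(C3)**, the mean is at least $1/80$ if $\theta\le\theta^\star-1/40$, and at most $-1/80$ if $\theta\ge\theta^\star+1/40$. By Hoeffding's inequality, all these signs are estimated correctly except with probability $Ce^{-cm}$. Output the first grid point with a nonpositive sample mean, or $3/4$ if there is none. When the signs are correct, the error is at most $1/20$. ■

**Proof of the upper bound in (iii).** Condition **(C1)** gives **(P2)** with $\rho\equiv1$ and $\kappa=2$. Apply Lemma 8 to the preceding algorithm with $m=N^2$. For large $T$,

$$R(T)\le Ce^{-cN^2}+CN^2(1-q)^{N-\Lambda^\star(N^2)}=(1-q)^{(1+o(1))N}.\qquad ■$$

**Proof of (ii).** If $\theta$ is within $\gamma/8$ of a point of $G$, applying **(C1)** along each cycle gives $\mathbf E_\theta e^{\gamma\tau/2}\le B$. Fix a $\gamma/8$-net of $\Theta$, with $n_0$ points. At least one of them has this property.

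Modify the recovery rule so that it runs cyclically through the net, with $\sigma_k=b^{k-1}$ for an integer $b\ge\max(2,6/\gamma)$. Whenever $\vartheta_k$ is the good point, Lemma 5 with weight $\gamma t/2$ gives $\mathbf P[\tau>\sigma_{k+1}]\le Be^{-\sigma_k}$. Hence

$$\mathbf P[\tau>t]\le B\exp(-t/b^{n_0+1}),\qquad t\ge b^{n_0}.$$

Use this rule in place of the resets in (i). The excursions are independent and have a uniformly bounded exponential moment. By Chernoff's bound, for small $c>0$ the first $\lfloor cT\rfloor$ of them end by time $T$, except with exponentially small probability. Now apply (i) with $m=\lfloor cT\rfloor$. ■

## 8. A PROOF OF THEOREM 3: THE LOWER BOUND

We construct a system that records a sequence of coin tosses whose bias is the operating parameter. It returns to $o$ only when the record is statistically compatible with some parameter in a hidden set $\Gamma$.

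Fix $0<\eta<\min(1/10,1-q)$, and put

$$\bar v_i=\lceil2^iv_i\rceil,\qquad \delta_i=3\cdot2^{-(1-\alpha)i/2}.$$

By (2.3), $\Lambda(\bar v_{i+1})\le2^{\alpha(i+2)}v_i$, so that

$$2\Lambda(\bar v_{i+1})/\bar v_i\le\delta_i^2. \tag{8.1}$$

Choose $i_1\ge2$ with $\sum_{i\ge i_1}\delta_i\le\eta/8$, and set $t_0=\bar v_{i_1}$. These choices do not depend on $T$. Take $T>t_0$ and write $N=\Lambda^\star(T)$.

For a binary word $w$ of length $t$, let $\bar w_s$ be the mean of its first $s$ letters. Call $\theta$ *plausible* for $w$ if

$$s(\bar w_s-\theta)^2\le2\Lambda(t),\qquad s=1,\dots,t. \tag{8.2}$$

Given a closed set $\Gamma\subset\Theta$, call $w$ *terminal* if $t=T$, or if $t\ge t_0$ and some point of $\Gamma$ is plausible for $w$.

For $\theta^\star$ interior to $\Gamma$ and $0<\varepsilon<1/2$, define a model $\mathcal M(\Gamma,\theta^\star)$. Its states are $o$, two states $e_0,e_1$, and nonempty binary words. Under parameter $\theta$ it moves as follows.

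- From $o$ it goes to $e_1$ with probability $\theta^\star/2$, to $e_0$ with probability $(1-\theta^\star)/2$, and to $o$ with probability $1/2-\varepsilon$. With probability $\varepsilon$ it starts a word, whose first letter is Bernoulli$(\theta)$.
- From $e_0$, $e_1$ or a terminal word it goes to $o$.
- To any other word it appends a Bernoulli$(\theta)$ letter.

We retain only the states reachable from $o$. Set $f(\theta,e_i)=i-\theta$, and $f=0$ at all other states.

**Lemma 9.** *One can choose $\varepsilon$, independently of $T,\Gamma$ and $\theta^\star$, so that $\mathcal M(\Gamma,\theta^\star)$ belongs to $\mathcal C(\Lambda,B,q)$ whenever $\nu(\Gamma)\ge q$.*

**Proof.** The chain is finite and irreducible, with a loop at $o$. Each transition probability is a constant multiple of $1$, $\theta$ or $1-\theta$. This gives **(P1)** and **(C1)**. The expectation in **(C3)** equals $(\theta^\star-\theta)/2$ for every $k$. It remains to arrange $\Gamma\subset G$.

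Let $\theta\in\Gamma$, condition on a word being started, and let $\zeta$ be the length at which it becomes terminal. If $t\ge t_0$ and $\zeta>t$, then $\theta$ violates (8.2). Hoeffding's inequality gives

$$\mathbf P_\theta[\zeta>t]\le2te^{-4\Lambda(t)}.$$

For $t\ge t_0$ we have $\Lambda(t+2)\le\frac32\Lambda(t)$ and $\Lambda(t)\ge\log t$. Hence, under this conditioning,

$$\mathbf E_\theta e^{\Lambda(1+\zeta)}\le e^{\Lambda(1+t_0)}+\sum_{t\ge t_0}2t^{-3/2}\equiv B_0<\infty .$$

All other cycles have length at most $2$. So $\mathbf E_\theta e^{\Lambda(\tau)}\le e^{\Lambda(2)}+\varepsilon B_0$, which is at most $B$ for small $\varepsilon$. ■

The next observation holds for every word, however it was produced. It says that $T$ transitions can test only $\Lambda^\star(T)$ short intervals of parameters.

**Lemma 10.** *Let $w$ have length $T$. Put*

$$I_i=[\bar w_{\bar v_i}-\delta_i,\ \bar w_{\bar v_i}+\delta_i]$$

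*if $\bar v_i\le T$, and $I_i=\emptyset$ otherwise. Every parameter that is plausible for a prefix of $w$ of length at least $t_0$ lies in $\bigcup_{i_1\le i<N}I_i$.*

**Proof.** Since $\bar v_N>T$, the length $t$ of the prefix satisfies $\bar v_i\le t<\bar v_{i+1}$ for some $i_1\le i<N$. Apply (8.2) with $s=\bar v_i$, and then (8.1). ■

**Proof of the lower bound in (iii).** Fix an on-line algorithm. Consider the auxiliary experiment in which the first transition starts a word and no word shorter than $T$ is terminal. Let $\mathbf Q$ be the joint law of the final word $w$ and the estimate $\hat\theta_T$ in this experiment. It depends neither on $\Gamma$ nor on $\theta^\star$.

In $\mathcal M(\Gamma,\theta^\star)$, the first transition starts a word with probability $\varepsilon$, whatever $u_0$ is. The model then agrees with the auxiliary experiment until a terminal word appears. By Lemma 10, its error probability is at least

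$$\varepsilon\,\mathbf Q\Bigl[\Gamma\cap\bigcup_{i_1\le i<N}I_i=\emptyset,\ \ |\hat\theta_T-\theta^\star|>1/10\Bigr]. \tag{8.3}$$

We now choose $\Gamma$ and $\theta^\star$. Throughout, $T$ is large and all estimates are uniform over algorithms.

*Step 1: discretization.* Divide $\Theta$ into $N^2$ equal cells. The *core* of a cell is the concentric closed interval whose length is a fraction $1-1/N$ of that of the cell. Distinct cores are at least $1/(2N^3)$ apart.

Let $i_2$ be the first $i\ge i_1$ with $2\delta_i<1/(2N^3)$. Then $i_2=O(\log N)$, and each $I_i$ with $i\ge i_2$ meets at most one core.

*Step 2: the long intervals.* Let $D(w)$ be the set of cores met by the intervals $I_i$, $i_1\le i<i_2$. Each such interval meets a run of at most $4\delta_iN^2+2$ consecutive cores. Hence

$$|D(w)|\le\eta N^2/2+2i_2\le\eta N^2 .$$

A run is specified by its endpoints, so $D(w)$ takes at most $(N^2+1)^{2i_2}$ values. Some value $D_0$ therefore satisfies

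$$\mathbf Q[D(w)=D_0]\ge e^{-O(\log^2N)}. \tag{8.4}$$

*Step 3: a random model.* Put $b=\lceil qN^2/(1-1/N)\rceil$. Choose a uniformly random set of $b$ cores outside $D_0$, which is possible since $q<1-\eta$. Let $\Gamma$ be their union, and let $\theta^\star$ be the center of one of them, chosen uniformly. Then $\nu(\Gamma)\ge q$, so every resulting model belongs to the class.

Fix $(w,\hat\theta_T)$ with $D(w)=D_0$. The intervals $I_i$, $i_1\le i<N$, meet at most $N$ cores outside $D_0$. The probability that none of these is chosen is at least

$$\Bigl(1-\frac{b}{(1-\eta)N^2-N}\Bigr)^N=\Bigl(1-\frac q{1-\eta}+o(1)\Bigr)^N. \tag{8.5}$$

Given this event, $\theta^\star$ is uniform over the centers of the cores not met by these intervals. There are at least $(1-\eta)N^2-N$ such centers. At most $2N^2/5+1$ centers lie within $1/10$ of $\hat\theta_T$. So the estimate is wrong with conditional probability at least $1/2$.

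Averaging (8.3) over the random model and using (8.4)–(8.5), we obtain

$$R(T)\ge\frac\varepsilon2\,e^{-O(\log^2N)}\Bigl(1-\frac q{1-\eta}+o(1)\Bigr)^N .$$

Take logarithms, divide by $N$ and let $T\to\infty$. Finally let $\eta\downarrow0$. ■

## 9. THE QUEUEING CASE

Consider a uniformized queueing network or Petri net with finitely many types of events. Suppose that the event probabilities are positive continuous functions of $\theta$, and that the current state and the event determine the next state. The kernels then satisfy **(P1)**, and **(P2)** with $\rho\equiv1$, whatever the routing and the service discipline.

The moment requirement in **(H)** can be checked at the single point $\theta^\star$. Suppose that $\mathbf E_{\theta^\star}e^{\gamma\tau}<\infty$ for some $\gamma>0$, and that $\sup_\theta\|f(\theta,\xi_t)\|$ is bounded by a polynomial in $t$. For $\theta$ near $\theta^\star$,

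$$\mathbf P_\theta[\tau>t]\le e^{\gamma t/2}\,\mathbf P_{\theta^\star}[\tau>t]\le Ce^{-\gamma t/2}.$$

The requirement therefore holds with $\varphi(w)=1+\log w$.

As an illustration, take Meketon's tuning problem for two $M/M/1$ queues in tandem [19], one of the motivations of [3]. The arrival rate $\lambda$ is unknown, and the second server has rate $\mu>\lambda$. The first service rate $\theta$ ranges over a compact interval in $(0,\infty)$, which may extend below $\lambda$. Let $f$ count the customers, and let $g(\theta,y)=y-y^\star$ for a target $y^\star$.

The stable parameters are those with $\theta>\lambda$, and for them

$$h(\theta)=\frac\lambda{\theta-\lambda}+\frac\lambda{\mu-\lambda}-y^\star .$$

Suppose $h$ has a zero $\theta^\star$ interior to $\Theta$. Since $h$ is strictly decreasing, $\theta^\star$ is asymptotically stable and attracts all solutions. Stable Jackson networks are geometrically ergodic [11], so $\tau$ has an exponential moment at $\theta^\star$. By Theorem 2, the supervised recursion converges a.s. to $\theta^\star$ from every initial rate, stable or not.

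## 10. THE GRADIENT CASE

Let $E$ be countable, and suppose that

$$K_\theta(x,y)=\pi_\theta(x,y)A(x,y).$$

Here $A$ is unknown, while $\pi_\theta>0$ is known and continuously differentiable in $\theta$. This covers every countable Markov decision process under a smooth positive policy, once the last action is included in the state. Condition **(P2)** holds with $\kappa=0$ and $\rho=\max(1,\pi_\theta/\pi_{\theta'})$. Continuity in total variation follows from Scheffé's lemma.

We wish to minimize the long-run average $J(\theta)$ of a cost $c$. Enlarge the state to the path $x$ followed since the last visit to $o$. Let $p_\theta(x)$ be the probability of that path, with $p_\theta(o)=1$. The score $z(\theta,x)=\nabla\log p_\theta(x)$ does not involve $A$. The likelihood ratio method [12] corresponds to

$$f=(c,\ z,\ cz),\qquad g(\theta,y_1,y_2,y_3)=y_1y_2-y_3. \tag{10.1}$$

Call a stable parameter *stationary* if the constant curve at that parameter solves (3.2).

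**Corollary 11.** *Assume* **(A)**, **(L)** *and* **(H)** *for (10.1). If the set of values of $J$ at stationary points has empty interior, then a.s. every limit point of the supervised recursion is stable and stationary. If $\theta^\star$ is the only stationary point, then $\theta_n\to\theta^\star$ a.s.*

**Proof.** At stable parameters, $J=\sum_xp_\theta(x)c(x)/\sum_xp_\theta(x)$. On $\Theta_M$,

$$\sum_xp_\theta(x)(1+|c(x)|)\|z(\theta,x)\|\le2M .$$

By Fubini's theorem, the numerator and denominator of $J$ are absolutely continuous along any Lipschitz curve in $\Theta_M$, and may be differentiated term by term. With $F=(F_1,F_2,F_3)$, this gives

$$\frac d{dt}J=\langle F_3-F_1F_2,\dot\theta\rangle=-\langle h,\dot\theta\rangle .$$

For a solution, take $y=\theta(t\pm s)$ in (3.2), divide by $s$ and let $s\downarrow0$. We find $\langle h-\dot\theta,\dot\theta\rangle=0$, whence

$$\frac d{dt}J=-\|\dot\theta\|^2\quad\text{a.e.} \tag{10.2}$$

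We finish with a standard argument [4]. Let $\tilde J$ extend $J$ continuously from $\Theta_M\supset\mathcal L$ to $\Theta$. Suppose that $\tilde J(\bar\theta(t))$ does not converge. Choose a level $a$ strictly between its lower and upper limits that is not a stationary value.

By uniform continuity, there are $\delta>0$ and $s_j\to\infty$ such that $\tilde J(\bar\theta(s_j))=a$ and $\tilde J(\bar\theta)\ge a$ on $[s_j,s_j+\delta]$. Step 4 of Section 6 yields a solution in $\mathcal L$ with $J=a$ at time $0$ and $J\ge a$ on $[0,\delta]$. By (10.2) it is constant there, so $a$ is a stationary value. This is a contradiction.

Thus $J$ is constant on $\mathcal L$. By (10.2) and Theorem 2(ii), every point of $\mathcal L$ is stationary. ■

## 11. CLOSING COMMENTS

**a.** The proof of Theorem 1 applies unchanged to returns to a set, provided the moment hypothesis holds from each starting point in the set. Under **(P2)**, the reset to a compact set proposed in [3] can therefore be replaced by an actual return to that set. Theorem 2 does use the regeneration state.

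**b.** The exponential moments used in [3] have two different roles. Theorem 2 shows that they are unnecessary for a.s. convergence, even for nonlinear $g$. Theorem 3 shows that they matter greatly for uniform guarantees on a running system. Replacing $e^{\gamma\tau}$ by $e^{\tau^\alpha}$, with $\alpha$ arbitrarily close to $1$, lowers the best possible rate from exponential to a power of $\log T$.

**c.** The upper bound in (4.2) is not specific to root finding. Take $m=\lfloor e^{\epsilon N}\rfloor$ in Lemma 8 and let $\epsilon\downarrow0$. Under the hypotheses of that lemma, the same upper bound follows for any decision problem whose error probability with resets decays faster than every power of the budget.

**d.** Theorem 3 is a worst-case statement. Its hard models depend on $T$, and it makes no claim about the speed attainable in a particular network. It shows that the long holding times in (3.1) can be avoided only by using more structure than **(C1)–(C3)** provide. The optimal exponent is attained by the procedure of Section 7; no rate is claimed for the recursion of Theorem 2. Weights that are sublinear but exceed every $t^\alpha$, $\alpha<1$, are not covered.

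## APPENDIX

## A. A PROOF OF PROPOSITION 4

Put $\delta=(1-q)/8$. The states are finite words, with $o$ the empty word. A terminal word leads to $o$, and any other word is extended by one letter. In case (i) the letter is Bernoulli$(\theta)$, so that **(P2)** holds. In case (ii) it is uniform on $[\theta-\delta,\theta+\delta]$. Both families are continuous in total variation, and we may take $f=g=0$.

Let $\mathbf Q$ be the law of the infinite word produced by the algorithm when no word is terminal. Some open interval $I$ of length $\delta$ contains $\limsup_t\bar w_t$ with probability $c>0$. Let

$$\Gamma=\{\theta\in\Theta:\operatorname{dist}(\theta,I)>\delta\},$$

so that $\nu(\Gamma)\ge1-6\delta\ge q$.

Let $r(t)$ count the indices $1\le s\le t$ with $\bar w_s\in I$, and let $\zeta_j$ be the first $t$ with $r(t)=j+1$. Choose positive integers $b_j$ such that

$$\mathbf Q[b_j<\zeta_j<\infty]\le c\,2^{-j-2},\qquad j=0,1,\dots$$

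Declare a word of length $t$ terminal if $t\ge b_{r(t)}$.

With $\mathbf Q$-probability at least $c$, all the $\zeta_j$ are finite. Hence, with probability at least $c/2$, we have $\zeta_j\le b_j$ for every $j$. On this event $t<\zeta_{r(t)}\le b_{r(t)}$ for all $t$, so no prefix is terminal. Thus $\mathbf P[\tau=\infty]\ge c/2$.

Under a fixed $\theta\in\Gamma$, from any initial word, the running mean would tend to $\theta$ if letters were appended forever. So $r(t)$ is bounded a.s., and a terminal word is reached. In case (ii), starting from $o$, every running mean lies within $\delta$ of $\theta$. Hence $r\equiv0$ and $\tau=b_0+1$. ■
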